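# On the Local Minimizers of the Square-Root Exact Penalty Function and of Its Smoothings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square-root penalty function of a convex program is in general nonconvex, and smoothing methods for it require a global minimizer of each subproblem. We ask when any stationary point will do. Let the program have $m$ inequality constraints, an optimal solution and a finite least exact penalty parameter $\rho^*$. No constraint qualification is assumed. We prove that for $\rho>2\rho^*$ every stationary point of the nonsmooth penalty function solves the program, and that the factor 2 is sharp. Smoothing can create nonglobal local minimizers above this threshold. For a general class of separable smoothings, we determine the least factor $\kappa_m$ such that $\rho>\kappa_m\rho^*$ excludes them for all such programs and all smoothing parameters. For the two smoothings of Meng, Dang and Yang, $\kappa_m$ solves an explicit cubic and quintic equation, and grows like $m^{2/3}$ and $m^{4/5}$, respectively. A logarithmic term weighted by $m$ restores the factor 2. For $m\ge2$, no smoothing in the class with uniformly bounded error does so. We also prove a local feasibility result for nonconvex semialgebraic programs and smoothings, with the sharp factor $\kappa_m/2$.

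**Keywords:** convex programming, exact penalty function, smoothing method, stationary point, local minimizer, $\epsilon$-feasible solution

## 1. Introduction

We study the problem

$$
(\mathrm P):\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I=\{1,\dots,m\},
$$

with continuously differentiable $f,g_i:R^n\to R$. Write $t^+=\max\{t,0\}$. The square-root penalty function of (P) is

$$
F(x,\rho)=f(x)+\rho S(x),\qquad S(x)=\sum_{i\in I}\sqrt{g_i^+(x)}. \tag{1}
$$

Meng, Dang and Yang [1] smooth (1) by replacing $\sqrt{t^+}$ with $\sqrt\epsilon\,p(t/\epsilon)$ or $\sqrt\epsilon\,q(t/\epsilon)$. Here $p$ and $q$ vanish for $t\le0$, and

$$
p(t)=\begin{cases}\frac13t^{3/2},&0\le t\le1,\\ t^{1/2}-\frac23,&t\ge1,\end{cases}
\qquad
q(t)=\begin{cases}\frac1{15}t^{5/2},&0\le t\le1,\\ t^{1/2}+\frac23t^{-1/2}-\frac85,&t\ge1.\end{cases} \tag{2}
$$

The algorithms of [1] ask for global minimizers of the smoothed functions, which are meant to be minimized by gradient or Newton methods. These functions can be nonconvex even when (P) is convex. Yet on the convex problem in [1, Example 4.2], four starting points give practically the same iterates. This suggests the following question. *For a convex program, how far above the least exact parameter $\rho^*$ must $\rho$ be for every stationary point to be a global minimizer, and does smoothing help?*

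We answer it exactly. Without smoothing, the worst-case factor is 2, whatever $m$ and $n$ are. With the smoothings (2), uniformly in $\epsilon$, it is the largest real root of

$$
27\kappa(\kappa-2)^2=32(m-1)^2\qquad\text{and}\qquad \kappa(\kappa-3)^4=4(6/5)^5(m-1)^4, \tag{3}
$$

respectively. Thus smoothing creates local minimizers, and the smoother of the two functions needs the larger parameter. Both values come from one formula, valid for a general class of smoothings. The formula also shows how to recover the factor 2.

Exactness of lower order penalty functions has been studied through calmness [2] and second-order conditions [3]. Such results, like the error estimates in [1, 3], do not exclude other local minimizers. For general linear systems, minimizing $S$ or a smoothed version of it is strongly NP-hard [4]. Luo, Pang, Ralph and Wu [5] asked for conditions under which a root-type penalty adds no local minimizers. Dolgopolik [6] excludes infeasible stationary points when $f$ is Lipschitz and the penalty term decreases at a uniform rate.

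The closest result we know is that of Kalmoun [7]. He finds sharp thresholds for the gap function of a strongly monotone variational inequality and for its square root, in terms of Lipschitz and monotonicity constants. Our thresholds need no such constants and no error bound. They are multiples of $\rho^*$ itself, and they cover the smoothed functions.

Two earlier observations are also related to ours. The difference between the global and the stationary threshold appears in a one-dimensional example of Yukawa and Amari [8]. For the smoothed $\ell_1$ penalty, which is convex, Pinar and Zenios [9] give an $\epsilon$-feasibility threshold that depends on $m$. Our computation of (3), like theirs, balances one large violation against many small ones.

Section 2 treats the nonsmooth function (1). Section 3 gives the formula for the smoothed functions and its consequences. Section 4 presents a twice continuously differentiable smoothing with factor 2, and an algorithm based on it. Section 5 contains examples and closing remarks.

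## 2. The nonsmooth penalty function

When (P) has an optimal solution $x^*$, we put $f^*=f(x^*)$ and

$$
\rho^*=\inf\{\rho\ge0\mid F(x,\rho)\ge f^*\ \ \forall x\in R^n\}.
$$

**Definition 2.1.** (P) satisfies *condition* (C) if $f$ and all $g_i$ are convex, an optimal solution $x^*$ exists, and $\rho^*<\infty$.

Under (C),

$$
f^*-f(x)\le\rho^*S(x),\qquad\forall x\in R^n. \tag{4}
$$

Let $b(x)=\max_ig_i^+(x)$. Suppose that $y^*\ge0$ is a Lagrange multiplier vector, that is, $f+\sum_iy_i^*g_i\ge f^*$ on $R^n$. With $\lambda=\sum_iy_i^*$, we then have

$$
f^*-f(x)\le\lambda b(x)\le\lambda S(x)^2. \tag{5}
$$

If $f$ is also bounded below, the geometric mean of (5) and the bound $f^*-f(x)\le f^*-\inf f$ gives

$$
\rho^*\le\sqrt{\lambda(f^*-\inf f)}. \tag{6}
$$

Condition (C) can also hold without multipliers; see Example 5.2.

**Definition 2.2.** A point $x$ is *stationary* for a function $H$ if $\liminf_{s\downarrow0}(H(x+sd)-H(x))/s\ge0$ for all $d\in R^n$.

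Every local minimizer is stationary. For differentiable $H$, stationarity means $\nabla H(x)=0$.

**Theorem 2.1.** *Assume* (C), *let $\rho>2\rho^*$, and put $\gamma=(\rho-2\rho^*)/(2\rho-2\rho^*)$. Then, for all $x\in R^n$ and $s\in[0,1]$,*

$$
F(x+s(x^*-x),\rho)-f^*\le(1-\gamma s)\,(F(x,\rho)-f^*). \tag{7}
$$

*The stationary points of $F(\cdot,\rho)$ are exactly the optimal solutions of* (P).

**Proof:** Let $x_s=x+s(x^*-x)$. Convexity gives $g_i^+(x_s)\le(1-s)g_i^+(x)$, so $S(x_s)\le\sqrt{1-s}\,S(x)\le(1-s/2)S(x)$. Hence

$$
F(x_s,\rho)\le F(x,\rho)-s\Big(f(x)-f^*+\frac\rho2S(x)\Big).
$$

By (4), $E=f(x)-f^*+\rho^*S(x)\ge0$. Since $0<\gamma<1$,

$$
f(x)-f^*+\frac\rho2S(x)=E+\Big(\frac\rho2-\rho^*\Big)S(x)\ge\gamma\big(E+(\rho-\rho^*)S(x)\big)=\gamma\,(F(x,\rho)-f^*).
$$

This proves (7). If $x$ is stationary, (7) forces $E+(\rho-\rho^*)S(x)=0$. Thus $S(x)=0$ and $f(x)=f^*$. Conversely, every optimal solution minimizes $F(\cdot,\rho)$ by (4). □

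Inequality (7) is a nonsmooth form of the property called quasar-convexity in [10]. The next lemma supplies the examples that show our factors for convex programs to be sharp.

**Lemma 2.1.** *Let $\phi:R\to R$ be continuous, and continuously differentiable on $(0,\infty)$. Let $\kappa>0$ and $u_1,\dots,u_m>0$. Suppose that $\phi$ is convex on no neighbourhood of $u_1$, and that*

$$
\kappa\sum_{i\in I}u_i\phi'(u_i)<\sum_{i\in I}\sqrt{u_i}. \tag{8}
$$

*Then there is a coercive convex $C^\infty$ function $f$ on $R^m$ such that the program $\min\{f(x)\mid x_i\le0,\ i\in I\}$ has $\rho^*<1/\kappa$, and $f(x)+\sum_i\phi(x_i)$ has a nonglobal local minimizer.*

**Proof:** Put $y_i=\phi'(u_i)$. By (8), there is $\mu\in(0,1/\kappa)$ with $y^Tu<\mu\sum_i\sqrt{u_i}$. The concave function

$$
L(x)=\mu\sum_{i\in I}\frac{\min\{x_i,u_i\}}{\sqrt{u_i}}
$$

satisfies $L(0)=0$ and $L(u)>y^Tu$. It also satisfies $L\le\mu S$, where $S(x)=\sum_i\sqrt{x_i^+}$.

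Let $\delta>0$. Since $\phi'$ is continuous and is nondecreasing on no neighbourhood of $u_1$, there are $0<t<t'$ within $\delta$ of $u_1$ with

$$
y_1+\delta>\phi'(t)>\phi'(t')>y_1-\delta .
$$

Choose $\sigma\in(\phi'(t'),\phi'(t))$ such that $\sigma(t'-t)\ne\phi(t')-\phi(t)$.

Define concave piecewise linear functions $W_i$ on $R$, with $W_i(0)=0$, as follows. The function $W_1$ has breakpoints $t,t'$ and slopes $y_1+\delta,\ \sigma,\ y_1-\delta$. For $i\ge2$, $W_i$ has breakpoint $u_i$ and slopes $y_i+\delta,\ y_i-\delta$. Put

$$
W(x)=\sum_{i\in I}W_i(x_i),\qquad z=(t,u_2,\dots,u_m),\qquad z'=(t',u_2,\dots,u_m).
$$

Since $|W(x)-y^Tx|\le\delta\|x\|_1$, we can fix $\delta$ so small that $W<L$ at $z$ and $z'$. Take $K$ larger than every component of $z'$, and let

$$
f_0(x)=-\min\{L(x),W(x)\}+\sum_{i\in I}(x_i-K)^+ .
$$

Then $f_0$ is convex and coercive, $f_0(0)=0$, and $f_0\ge-\mu S$. It is Lipschitz in the $\ell_1$ norm, with constant $M>0$, say.

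Near $z$ and $z'$, the function $f_0(x)+\sum_i\phi(x_i)$ equals $\sum_i(\phi-W_i)(x_i)$. At both points, every summand has a negative left derivative and a positive right derivative. So $z$ and $z'$ are strict local minimizers. Their values differ by the choice of $\sigma$.

Now let $f$ be a mollification of $f_0$ with $|f-f_0|\le\tau$. It is convex, coercive, $C^\infty$ and $M$-Lipschitz. Fix small closed balls around $z$ and $z'$ on which these points are the unique minimizers. For small $\tau$, the minimum of $f(x)+\sum_i\phi(x_i)$ over each ball is attained in the interior, and the two minima differ. This gives a nonglobal local minimizer.

It remains to bound $\rho^*$. Comparing $x$ with the feasible points $0$ and $x-x^+$, we get

$$
f^*-f(x)\le\min\{2\tau+\mu S(x),\ MS(x)^2\}.
$$

Use the second bound if $S(x)\le\mu/M$, and the first otherwise. It follows that $\rho^*\le\mu+2\tau M/\mu$, which is less than $1/\kappa$ for small $\tau$. □

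**Theorem 2.2.** *For every $m\ge1$ and $0<\kappa<2$, there are a program satisfying* (C) *and a parameter $\rho>\kappa\rho^*$ such that $F(\cdot,\rho)$ has a nonglobal local minimizer.*

**Proof:** Apply Lemma 2.1 with $\phi(t)=\sqrt{t^+}$ and $u=(1,\dots,1)$, and take $\rho=1$. □

## 3. The smoothed penalty functions

**Definition 3.1.** A *kernel* is a continuously differentiable function $\phi:R\to R$ such that $\phi(t)=0$ for $t\le0$, $\phi'(t)>0$ for $t>0$, $\phi$ is convex near $0$, and $2\sqrt t\,\phi'(t)\to1$ as $t\to\infty$.

For a kernel $\phi$, let $a\in(0,\infty)$ be the largest number such that $\phi$ is convex on $(-\infty,a]$. The functions $p$ and $q$ are kernels, with $a=1$ and $a=2$, respectively. For $\epsilon>0$, put

$$
\phi_\epsilon(t)=\sqrt\epsilon\,\phi(t/\epsilon),\qquad F_\phi(x,\rho,\epsilon)=f(x)+\rho\sum_{i\in I}\phi_\epsilon(g_i(x)).
$$

Then $F_\phi(x,\rho,\epsilon)\to F(x,\rho)$ as $\epsilon\to0$. We define the *factor* of $\phi$ by

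$$
\kappa_m(\phi)=\sup\left\{\frac{\sum_{i\in I}\sqrt{u_i}}{\sum_{i\in I}u_i\phi'(u_i)}\ \middle|\ u\in R^m,\ u\ge0,\ u_1\ge a\right\}. \tag{9}
$$

Let $c_0=\inf_{t\ge a}\sqrt t\,\phi'(t)$, which is positive. Considering the largest $u_i$ shows that $\kappa_m(\phi)\le m/c_0$. Taking $u=(t,0,\dots,0)$ with $t\to\infty$ shows that $\kappa_m(\phi)\ge2$.

With $\psi_\kappa(t)=\kappa t\phi'(t)-\sqrt t$, definition (9) says that

$$
\kappa\ge\kappa_m(\phi)\iff\inf_{t\ge a}\psi_\kappa(t)+(m-1)\inf_{t\ge0}\psi_\kappa(t)\ge0. \tag{10}
$$

Finally, let $T(x)=\sum_{i\in I}g_i^+(x)\,\phi_\epsilon'(g_i(x))\ge0$. Applying (9) to the vector $(g_i^+(x)/\epsilon)_{i\in I}$, suitably reordered, gives

$$
T(x)\ge S(x)/\kappa_m(\phi)\qquad\text{whenever } b(x)\ge a\epsilon. \tag{11}
$$

This inequality does not use convexity of (P).

**Lemma 3.1.** *Assume* (C), *let $\rho,\epsilon>0$, and write $H=F_\phi(\cdot,\rho,\epsilon)$. Then*

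$$
\nabla H(x)^T(x-x^*)\ge f(x)-f^*+\rho T(x),\qquad\forall x\in R^n. \tag{12}
$$

*If the left side of* (12) *is positive whenever $b(x)\ge a\epsilon$, then every stationary point $\bar x$ of $H$ is a global minimizer of $H$ and satisfies $b(\bar x)<a\epsilon$.*

**Proof:** By convexity, $\nabla f(x)^T(x-x^*)\ge f(x)-f^*$ and $\nabla g_i(x)^T(x-x^*)\ge g_i(x)$. The coefficient $\phi_\epsilon'(g_i(x))$ is nonnegative and vanishes when $g_i(x)\le0$. This gives (12).

The set $C=\{x\mid b(x)<a\epsilon\}$ is open and convex, and it contains $x^*$. The function $H$ is convex on $C$, because $\phi_\epsilon$ is convex and nondecreasing on $(-\infty,a\epsilon]$. By hypothesis, a stationary point $\bar x$ lies in $C$. Hence it minimizes $H$ over the closure of $C$.

Let $x\notin C$. The segment $[x^*,x]$ meets $C$ in a half-open segment $[x^*,z)$. By hypothesis, $H$ increases along $[z,x]$. Therefore $H(x)\ge H(z)\ge H(\bar x)$. □

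The following theorem is our main result.

**Theorem 3.1.** *Let $\phi$ be a kernel and let $\epsilon>0$.*

(i) *Assume* (C) *and let $\rho>\kappa_m(\phi)\rho^*$. Then every stationary point $\bar x$ of $F_\phi(\cdot,\rho,\epsilon)$ is a global minimizer of this function, and*

$$
g_i(\bar x)<a\epsilon\quad(i\in I),\qquad0\le f^*-f(\bar x)\le m\rho^*\sqrt{a\epsilon}. \tag{13}
$$

(ii) *For every $0<\kappa<\kappa_m(\phi)$, there are a program satisfying* (C) *and a parameter $\rho>\kappa\rho^*$ such that $F_\phi(\cdot,\rho,\epsilon)$ has a nonglobal local minimizer. The program can be chosen with a coercive $C^\infty$ objective and the constraints $x_i\le0$, $i\in I$.*

**Proof:** (i) If $b(x)\ge a\epsilon$, then (4) and (11) show that the right side of (12) is at least $(\rho/\kappa_m(\phi)-\rho^*)S(x)>0$. So Lemma 3.1 applies. At $\bar x$, (12) gives $f^*-f(\bar x)\ge0$, and (4) gives the upper bound in (13).

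(ii) By (9) and continuity, there is a vector $u$ with positive components, $u_1\ge a$ and $\sum_i\psi_\kappa(u_i)<0$. The last inequality is (8). To apply Lemma 2.1, we must move $u_1$ to a point where $\phi$ is not locally convex.

The set of such points is closed and contains $a$. Let $v$ be its largest element in $[a,u_1]$. Then $\phi'$ is nondecreasing on $[v,u_1]$. If $\psi_\kappa(v)<0$, replace $u$ by $(v,\dots,v)$. If $\psi_\kappa(v)\ge0$, the identity $\psi_\kappa(t)=\sqrt t\,(\kappa\sqrt t\,\phi'(t)-1)$ gives $\psi_\kappa(v)\le\psi_\kappa(u_1)$, and we replace $u_1$ by $v$. In both cases (8) is preserved.

Lemma 2.1 now gives the assertion for $\rho=\epsilon=1$. For general $\epsilon$, use the objective $\sqrt\epsilon f(x/\epsilon)$. This leaves $\rho^*$ unchanged and only rescales the smoothed function. □

If $2\le\kappa<\kappa_m(\phi)$, Theorem 2.1 applies to the program in (ii). Its nonsmooth penalty function has no nonoptimal stationary point, so the nonglobal local minimizer is created by the smoothing.

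For $\phi=p$, estimate (13) may be compared with [1, Theorem 2.3]. There, global optimality and $\epsilon$-feasibility of $\bar x$ are hypotheses, and the bound is $\frac43m\rho\sqrt\epsilon$. Here both are conclusions, and the bound does not grow with $\rho$.

**Theorem 3.2.** *The factor $\kappa_m(p)$ is the unique root $\kappa\ge2$ of the first equation in* (3), *and $\kappa_m(q)$ is the unique root $\kappa\ge3$ of the second. As $m\to\infty$,*

$$
\kappa_m(p)\sim(32/27)^{1/3}\,m^{2/3},\qquad\kappa_m(q)\sim\tfrac65\,4^{1/5}\,m^{4/5}.
$$

**Proof:** Let $\kappa\ge2$. For $p$, we have $\psi_\kappa(t)=\frac\kappa2t^{3/2}-t^{1/2}$ on $[0,1]$, and $\psi_\kappa(t)=(\frac\kappa2-1)t^{1/2}$ on $[1,\infty)$. The minimum over $t\ge1$ is attained at $t=1$, and the minimum over $t\ge0$ at $t=2/(3\kappa)$. So (10) reads

$$
\frac\kappa2-1\ge\frac23(m-1)\Big(\frac2{3\kappa}\Big)^{1/2}.
$$

For $q$, we have $\psi_\kappa(t)=\frac\kappa6t^{5/2}-t^{1/2}$ on $[0,1]$. On $[1,\infty)$, $\psi_\kappa(t)=(\frac\kappa2-1)t^{1/2}-\frac\kappa3t^{-1/2}$, which is increasing. The minimum over $t\ge2$ is attained at $t=2$, and the minimum over $t\ge0$ at $t^2=6/(5\kappa)$. So (10) reads

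$$
\sqrt2\Big(\frac\kappa3-1\Big)\ge\frac45(m-1)\Big(\frac6{5\kappa}\Big)^{1/4}.
$$

In each inequality the left side increases with $\kappa$ and the right side does not. The cases of equality give (3), and the asymptotic formulas follow. □

The growth with $m$ is not peculiar to $p$ and $q$.

**Corollary 3.1.** *Every kernel satisfies*

$$
\kappa_m(\phi)\ge\frac{1+\sqrt m}{2\sqrt a\,\phi'(a)}.
$$

*If $\phi'(t)=O(t^\alpha)$ as $t\downarrow0$, with $\alpha>0$, then $\kappa_m(\phi)\ge c\,m^{(2\alpha+1)/(2\alpha+2)}$ for some $c>0$ independent of $m$.*

**Proof:** Take $u=(a,t,\dots,t)$ in (9). For $t=a/(1+\sqrt m)^2$, the numerator is $\sqrt{am}$. Since $\phi'(t)\le\phi'(a)$, the denominator is at most $2a\phi'(a)\sqrt m/(1+\sqrt m)$. This proves the first bound. For $t=m^{-1/(1+\alpha)}$, the denominator stays bounded as $m\to\infty$, and the numerator exceeds $(m-1)\sqrt t$. This proves the second. □

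The functions $p'$ and $q''$ are Hölder continuous of order $1/2$. Taking $\alpha=1/2$ and $\alpha=3/2$ shows that the exponents $2/3$ and $4/5$ are the smallest possible for fixed kernels of these two smoothness classes.

We next describe what happens for a fixed program as $\epsilon\to0$, when $\rho$ is only known to exceed $2\rho^*$.

**Theorem 3.3.** *Assume* (C), *let $\phi$ be a kernel, and let $\rho>2\rho^*$. There is a constant $c$, independent of $\epsilon$, such that $S(\bar x)\le c\sqrt\epsilon$ at every stationary point $\bar x$ of $F_\phi(\cdot,\rho,\epsilon)$. If* (P) *has a Lagrange multiplier vector, then the conclusions of Theorem* 3.1(i) *hold for all sufficiently small $\epsilon$.*

**Proof:** Fix $\theta$ with $\rho^*/\rho<\theta<1/2$. There is $D\ge0$ such that $t\phi'(t)\ge\theta\sqrt t-D$ for all $t\ge0$. By (4), the right side of (12) is at least

$$
(\rho\theta-\rho^*)S(x)-m\rho D\sqrt\epsilon. \tag{14}
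$$

This proves the first assertion.

Now suppose that (5) holds and that $b(x)\ge a\epsilon$. The right side of (12) is then also at least $\rho c_0\sqrt{b(x)}-\lambda b(x)$, which is positive if $\lambda\sqrt{b(x)}<\rho c_0$. Otherwise $\lambda>0$ and $S(x)\ge\rho c_0/\lambda$, so (14) is positive once $\epsilon$ is below a bound independent of $x$. Lemma 3.1 applies, and (13) follows as before. □

Without multipliers, nonglobal local minimizers can persist for every $\epsilon$, as Example 5.2 shows.

The constant (9) also governs nonconvex programs locally. We use two standard facts [11]. First, a point in the closure of a semialgebraic set is the initial point of a continuous semialgebraic curve that otherwise lies in the set. Second, a semialgebraic function on $(0,1)$ is $C^1$ and monotone on some interval $(0,s_0)$. Integration along such a curve is a device familiar from proofs of Łojasiewicz inequalities [12].

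**Theorem 3.4.** *Let $f$, the $g_i$ and the kernel $\phi$ be semialgebraic, with no convexity assumed of* (P). *Let the feasible point $x^*$ be a local minimizer of $F(\cdot,\bar\rho)$, where $\bar\rho\ge0$, and let $\rho>\frac12\kappa_m(\phi)\bar\rho$. Then there is $\delta>0$ such that, for $0<\epsilon<\delta$, every stationary point $x$ of $F_\phi(\cdot,\rho,\epsilon)$ with $\|x-x^*\|<\delta$ satisfies $b(x)<a\epsilon$. The factor $\frac12\kappa_m(\phi)$ cannot be reduced.*

**Proof:** Suppose that no such $\delta$ exists. Then $(x^*,0)$ lies in the closure of the semialgebraic set

$$
\{(x,\epsilon)\mid\epsilon>0,\ \nabla_xF_\phi(x,\rho,\epsilon)=0,\ b(x)\ge a\epsilon\}.
$$

Take a semialgebraic curve $(x(s),\epsilon(s))$ that starts at $(x^*,0)$ and lies in this set for $s>0$. After shortening it, we may assume that it is $C^1$ for $s>0$. We may also assume that each $u_i(s)=g_i^+(x(s))$ is either identically zero, or positive and nondecreasing for $s>0$.

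For the indices of the second kind, put $\theta_i=2\sqrt{u_i/\epsilon}\,\phi'(u_i/\epsilon)$. These functions of $s$ are bounded and semialgebraic, so they converge as $s\downarrow0$. Stationarity gives

$$
-\frac d{ds}f(x(s))=\rho\sum_i\theta_i(s)\,\frac d{ds}\sqrt{u_i(s)}.
$$

The derivatives on the right are nonnegative. Integrating from $0$ to $s$ and using (11), we obtain, as $s\downarrow0$,

$$
f(x^*)-f(x(s))=\rho\sum_i\big(\theta_i(s)+o(1)\big)\sqrt{u_i(s)}\ge\Big(\frac{2\rho}{\kappa_m(\phi)}-o(1)\Big)S(x(s)).
$$

Since $S(x(s))>0$, this contradicts $f(x^*)-f(x(s))\le\bar\rho S(x(s))$.

For sharpness, let $\kappa<\kappa_m(\phi)$, and choose $u\ge0$ with $u_1\ge a$ satisfying (8). Put $c=2\sum_iu_i\phi'(u_i)$, and minimize $-cx$ over $x\in R$ subject to $u_ix^2\le0$, $i\in I$. The point $0$ minimizes $F(\cdot,\bar\rho)$ for $\bar\rho=c/\sum_i\sqrt{u_i}$, and $\frac12\kappa\bar\rho<1$. For every $\epsilon>0$, the point $x=\sqrt\epsilon$ is stationary for $F_\phi(\cdot,1,\epsilon)$ and has $b(x)\ge a\epsilon$. □

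## 4. A second-order differentiable smoothing method with factor two

Corollary 3.1 shows that a kernel with a bounded factor must depend on $m$. We define

$$
r(t)=q(t)+\frac m4\log\Big(1+\frac{(t^+)^3}4\Big).
$$

This is a twice continuously differentiable kernel. Since $0\le\sqrt{t^+}-q(t)\le8/5$, we have

$$
-\frac85\sqrt\epsilon\le r_\epsilon(t)-\sqrt{t^+}\le\frac m4\sqrt\epsilon\,\log\Big(1+\frac{(t^+)^3}{4\epsilon^3}\Big). \tag{15}
$$

Thus $r_\epsilon(t)\to\sqrt{t^+}$ uniformly on bounded sets.

**Theorem 4.1.** *The kernel $r$ has $a=2$ and $\kappa_m(r)=2$. Hence, under* (C), *for all $\rho>2\rho^*$ and $\epsilon>0$, every stationary point of $F_r(\cdot,\rho,\epsilon)$ is a global minimizer of this function and is $2\epsilon$-feasible.*

**Proof:** Let $\ell(t)=\log(1+t^3/4)$ for $t\ge0$. Then $\ell''(t)=3t(8-t^3)/(4+t^3)^2$. Both $\ell''$ and $q''$ are positive on $(0,2)$ and negative on $(2,\infty)$, so $a=2$.

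For the kernel $r$,

$$
\psi_2(t)=\big(2tq'(t)-\sqrt t\big)+\frac m2\cdot\frac{3t^3}{4+t^3}.
$$

The first term is $\frac13t^{5/2}-t^{1/2}$ on $[0,1]$ and $-\frac23t^{-1/2}$ on $[1,\infty)$, so it is at least $-1$. The second term is nonnegative, and is at least $m$ for $t\ge2$. Therefore $\psi_2\ge-1$ on $[0,\infty)$ and $\psi_2\ge m-1$ on $[2,\infty)$. By (10), $\kappa_m(r)=2$. The rest follows from Theorem 3.1. □

The logarithmic growth in (15) cannot be avoided.

**Theorem 4.2.** *Let $m\ge2$, and let $\phi$ be a kernel with $\kappa_m(\phi)=2$. Then*

$$
\liminf_{t\to\infty}\frac{\phi(t)-\sqrt t}{\log t}>0.
$$

*In particular, every kernel with $\sup_t|\phi(t)-\sqrt{t^+}|<\infty$ has $\kappa_m(\phi)>2$.*

**Proof:** Since $\phi'(0)=0$, there is $t_0>0$ with $D=-\psi_2(t_0)>0$. By (10), $\psi_2(t)\ge(m-1)D$ for $t\ge a$. That is,

$$
\phi'(t)-\frac1{2\sqrt t}\ge\frac{(m-1)D}{2t},\qquad t\ge a.
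$$

Integration completes the proof. □

Theorem 4.1 leads to a version of the algorithms in [1] that needs only stationary points and keeps the smoothing parameter fixed.

**Algorithm I.**

**Step 1:** Choose $x^0$, a tolerance $\epsilon>0$, $\rho_0>0$ and $N>1$. Set $j=0$.

**Step 2:** Starting from $x^j$, find any stationary point $x^{j+1}$ of $F_r(\cdot,\rho_j,\epsilon/2)$.

**Step 3:** If $b(x^{j+1})\le\epsilon$, stop. Otherwise set $\rho_{j+1}=N\rho_j$, increase $j$ by one, and return to Step 2.

**Theorem 4.3.** *Assume* (C) *and let $f$ be coercive. Then Algorithm I is well defined and stops with $\rho_j\le\max\{\rho_0,2N\rho^*\}$. Its output $\bar x$ is $\epsilon$-feasible and satisfies $0\le f^*-f(\bar x)\le m\rho^*\sqrt\epsilon$.*

**Proof:** The function in Step 2 is coercive, so it has a stationary point. By Theorem 4.1, the algorithm stops no later than the first $j$ with $\rho_j>2\rho^*$. The estimates for $\bar x$ follow from (12) and (4). □

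## 5. Examples

Table 1 lists the factors given by Theorems 3.2 and 4.1. The entries with decimals are rounded.

*Table 1.* The least factor that excludes nonglobal local minimizers under (C), uniformly in $\epsilon$.

| $m$ | 1 | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| no smoothing | 2 | 2 | 2 | 2 | 2 | 2 |
| kernel $p$ | 2 | 2.67 | 3.21 | 6 | 24 | 107.1 |
| kernel $q$ | 3 | 4.24 | 5.34 | 11.65 | 64.9 | 399.8 |
| kernel $r$ | 2 | 2 | 2 | 2 | 2 | 2 |

**Example 5.1.** Problem (P4.2) of [1] has three convex quadratic constraints with $g_i(0)\le-5$, and the objective

$$
f(x)=x_1^2+x_2^2+2x_3^2+x_4^2-5x_1-5x_2-21x_3+7x_4 .
$$

Here $f(0)=0$ and $\inf f=-79.875$. By the Slater condition a multiplier vector exists, and evaluating the Lagrangian at $0$ gives $\lambda\le-f^*/5$. By (6),

$$
(\rho^*)^2\le\frac{(-f^*)(f^*+79.875)}5\le\frac{79.875^2}{20},
$$

so $\rho^*<17.9$. Theorem 3.1 therefore applies to $p$ for $\rho\ge58$, and to $q$ for $\rho\ge96$.

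Since $f$ is coercive and strictly convex, the smoothed function is coercive, and is strictly convex where $b(x)<a\epsilon$. So it has exactly one stationary point, for every $\epsilon$. This proves the independence of the starting point observed in [1, Tables 2–2c] at $\rho=100$ and $\rho=1000$.

**Example 5.2.** Let $m\ge19$, $k=m-2$ and $\delta\ge0$. We examine the convex program

$$
\begin{aligned}
(\mathrm P5.2)\qquad\min\ &-4x_1\\
\text{s.t. }\ &x_1^2-x_2\le0,\qquad(1+\delta)(x_1^2+x_2)\le0,\\
&k^{-2/3}x_1^2\le0\qquad(k\text{ copies}).
\end{aligned}
$$

The only feasible point is $0$, and there is no Lagrange multiplier vector. Since $S(x)\ge(\sqrt2+k^{2/3})|x_1|$,

$$
\rho^*\le\frac4{\sqrt2+k^{2/3}}<\frac12 .
$$

Take $\rho=1$. By Theorem 2.1, $0$ is the only stationary point of $F(\cdot,1)$. We show that, for one small $\delta>0$, the function $F_p(\cdot,1,\epsilon)$ has a nonglobal local minimizer for *every* $\epsilon>0$.

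The substitution $x=(\sqrt\epsilon\,y_1,\epsilon y_2)$ gives $F_p(x,1,\epsilon)=\sqrt\epsilon\,H_\delta(y)$, where

$$
H_\delta(y)=-4y_1+p(y_1^2-y_2)+p\big((1+\delta)(y_1^2+y_2)\big)+k\,p(k^{-2/3}y_1^2).
$$

We have $H_\delta\ge(1-\rho^*)S-\frac23m$, so $H_\delta$ is coercive. Also $H_\delta\ge H_0$, and $H_0$ is even in $y_2$.

No global minimizer of $H_0$ lies on the line $y_2=0$. Indeed, on this line $\partial H_0/\partial y_1=-4+3y_1|y_1|<0$ for $|y_1|\le1$, and this derivative is also negative for $y_1<-1$. For $y_1>1$, we have $\partial^2H_0/\partial y_2^2=2p''(y_1^2)<0$ on the line.

Consequently, for small $\delta>0$, the minimum of $H_\delta$ over the half-plane $y_2\ge0$ is attained at a point $y$ with $y_2>0$. This point is a local minimizer of $H_\delta$.

Let $h(t)=p((1+\delta)t)-p(t)$. It vanishes for $t\le0$. It is strictly increasing for $t\ge0$, because $tp'(t)$ is. Hence

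$$
H_\delta(y_1,y_2)-H_\delta(y_1,-y_2)=h(y_1^2+y_2)-h(y_1^2-y_2)>0,
$$

and $y$ is not a global minimizer. Here $\rho/\rho^*\ge(\sqrt2+(m-2)^{2/3})/4$. So the order $m^{2/3}$ is needed already for quadratic constraints in two variables, however small $\epsilon$ is.

We close with two remarks on the use of these results. First, $\rho^*=\infty$ for a linear program with a nonconstant objective, because $S$ grows sublinearly. In that case one can minimize over a closed convex set $X$ containing $x^*$, such as a box. Theorems 2.1 and 3.1(i) remain true with the same proofs, provided $\rho^*$ is defined over $X$ and is finite, and stationarity refers to directions pointing into $X$.

Second, the factors above are worst-case values. By Theorem 3.3, the stationary points that occur for $\rho>2\rho^*$ become feasible as $\epsilon\to0$. To guarantee a global minimizer at a prescribed $\epsilon$, one can use the kernels of [1] with $\rho>\kappa_m\rho^*$, or the kernel $r$ with $\rho>2\rho^*$. When a Slater point and a lower bound for $f$ are known, (6) makes these conditions checkable, as in Example 5.1.
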